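# When Does a Spiking Neural Network Solve Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integrate-and-fire network with connectivity $A^\top A$ and input $A^\top b$ solves the linear system $Ax=b$ with its firing rate. When there are many solutions, the obvious candidate is the one of least $\ell_2$ norm. Chou, Chung and Lu rejected this candidate. When the threshold is large compared with a spike, spikes act like projections, and the network minimizes the $\ell_1$ norm instead.

We ask whether the rejected candidate is ever right, and find that the answer is Coxeter's list of finite reflection groups. For columns of unit length, the smallest meaningful threshold is $1/2$, and there a spike is a reflection. We prove that the firing rate, averaged over initial potentials, is linear in the input *if and only if* the threshold is $1/2$ and the columns of $\pm A$ form a root system. The average is then a weighted least squares solution, exactly and at every time. It is the unweighted solution unless a component has type $B_k$ with $k\ge3$. Almost every single run converges to it. For an overcomplete root system, every larger threshold destroys linearity, even in the limit. In a ring of $n$ neurons, the change from $\ell_2$ to $\ell_1$ takes place in a threshold window of width $O(1/n)$.

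## 1 Introduction

A neuron is often summarized by its tuning curve, which gives its firing rate as a function of the stimulus. The simplest tuning curve is a rectified linear function, and an isolated non-leaky integrate-and-fire neuron [Lap07] has exactly this response. In a recurrent network one does not expect it to survive, because neurons with similar preferences compete and the losers fall silent.

Chou, Chung and Lu [CCL17, CCL19] made this competition precise for the *simple spiking neural network* (SNN)

$$\frac{du(t)}{dt}=-A^\top A\,s(t)+A^\top b. \tag{1}$$

Here $u(t)\in\mathbb R^n$ lists the potentials, and $s(t)$ is the spike train. Neuron $i$ fires a positive or negative spike when $u_i$ passes $\eta$ or $-\eta$. They showed that the firing rate solves $Ax=b$, and they asked which solution it selects. Their first guess was the least squares solution $A^\dagger b$, which is linear in $b$. Simulations refuted it, and they went on to show that small spikes select the solution of least $\ell_1$ norm. Their explanation uses a dual polytope, in which spikes imitate the projection step of gradient ascent.

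That explanation needs a spike to be small compared with the polytope. This leaves two questions.

- What does a spike do when it is as large as the polytope allows?
- For which networks is the first guess correct?

The answer to the first is that a spike becomes a *reflection*. The answer to the second is that these reflections must permute the neurons, so that the neurons form a *root system*. Examples are the ring of equally spaced neurons, the edges of a complete graph, and the 120 pairs of roots of $E_8$. In each example, one connectivity matrix solves $\ell_1$ minimization in the limit of large thresholds and $\ell_2$ minimization at the smallest threshold.

### 1.1 Related works

Hu, Genkin and Chklovskii [HGC12] proposed essentially the dynamics (1) for basis pursuit. Chou, Chung and Lu [CCL19] proved convergence rates for $\ell_1$ minimization, assuming small spikes and a regularity condition on $A$. Their theorem on non-negative least squares controls $Ax$ and does not select among solutions. Tang, Lin and Davies [TLD17] proved convergence of a related network to a LASSO solution.

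The threshold $1/2$ is the one derived by Boerlin, Machens and Denève [BMD13] when spikes carry no cost: a neuron fires as soon as doing so reduces the coding error. The polytope appears in that literature as the *bounding box* [CDGM22]. There, distributed activity is obtained by adding a quadratic cost, which adds a multiple of the identity to $A^\top A$ [BDM13, BMD13]. Our networks have no such term. Their connectivity is singular, and the $\ell_2$ norm is selected by the dynamics alone. We know of no earlier result showing this for (1), or classifying the networks with a linear response.

For single runs we use ergodic theory. Veech [Vee89, Vee92] treated regular polygons, and Kerckhoff, Masur and Smillie [KMS86] treated all translation surfaces. For some root systems we need a higher-dimensional statement, which we prove in Appendix A as a tool. Its Fourier argument comes from Forni and Moll [FM25]. The recent ergodicity theorem for irrational triangles [Ope26] suggested applying it to invariant functions with no regularity.

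The geometric step in our classification is modeled on an idea of Dolbilin and Magazinov, that local central symmetry of a Delone set forces global symmetry (see [Dol16]). Winter [Win19] gives a different metric characterization of root systems.

### 1.2 Paper structure

Section 2 fixes the model and summarizes the results. Section 3 treats the ring. Section 4 shows that root systems solve least squares. Section 5 proves the classification, and Section 6 shows that the threshold cannot be raised. Three lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 The simple SNN model

Throughout, $A\in\mathbb R^{m\times n}$ has rank $m$, and its columns $A_1,\dots,A_n$ are pairwise non-parallel unit vectors. Thus a spike changes the potential of its own neuron by one unit. Put $\Phi=\{\pm A_1,\dots,\pm A_n\}$. We regard a negative spike of neuron $i$ as a spike of $-A_i$. We write $|\cdot|$ for the Euclidean norm.

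Following [CCL17], write $u=A^\top v$ and work with the dual vector $v\in\mathbb R^m$. The dual polytope and its walls are

$$P=\{v: a\cdot v\le\eta\ \text{ for all } a\in\Phi\},\qquad F_a=\{v\in P: a\cdot v=\eta\}.$$

Each $F_a$ is a facet, since $\eta a$ satisfies all the other constraints strictly.

If $\eta<1/2$, a spike carries a neuron past its opposite threshold, and even a single neuron fires forever at one instant. We therefore assume $\eta\ge 1/2$, and call $\eta=1/2$ the *critical threshold*.

**Definition 1 (continuous simple SNN)** *Fix $b\in\mathbb R^m$ and $v(0)\in P$. A vector $a\in\Phi$ is eligible at $v$ if $a\cdot v>\eta$, or if $v\in F_a$ and $a\cdot b>0$. While some vector is eligible, the first one in a fixed order fires, and $v$ is instantly replaced by $v-a$. Otherwise $v$ moves with velocity $b$. Let $N_a(T)$ count the spikes of $a$ up to time $T$. The firing rate is*

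$$\hat x_i(T)=\big(N_{A_i}(T)-N_{-A_i}(T)\big)/T.$$

As in [BMD13], spikes are processed one at a time. The model of [CCL17] starts from $v(0)=0$. We also allow a random $v(0)$ whose law does not depend on $b$, and we call $\mathbb E\,\hat x(T)$ the *mean firing rate*. Any assertion about such a random run includes that it almost surely has finitely many spikes in finite time, and that the expectations involved exist.

The *loss* of a spike of $a$ fired at $v$ is

$$|v|^2-|v-a|^2=2a\cdot v-1\ \ge\ 2\eta-1\ \ge\ 0 .$$

Let $D(T)$ be the total loss up to time $T$.

**Lemma 1** *Every run satisfies*

$$v(T)-v(0)=T\,\big(b-A\hat x(T)\big), \tag{2}$$

$$|v(T)|^2-|v(0)|^2=2\int_0^T b\cdot v(t)\,dt-D(T). \tag{3}$$

**Proof:** Add the changes caused by the drift and by the spikes. ■

Identity (2) is the conservation argument of [CCL17]. Since $P$ is bounded, it gives $A\hat x(T)=b+O(1/T)$. It says nothing about the component of $\hat x(T)$ in $\ker A$, which is our subject.

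### 2.2 Computational problems

**Problem 1 (least squares)** *Given weights $w_i>0$, minimize $\sum_i x_i^2/w_i$ subject to $Ax=b$. With equal weights, the solution is $A^\dagger b=A^\top(AA^\top)^{-1}b$.*

**Problem 2 ($\ell_1$ minimization)** *Minimize $\|x\|_1$ subject to $Ax=b$. Denote the optimal value by $\mathbf{OPT}$.*

**Remark 1** On $P$ we have $b\cdot v\le\eta\,\mathbf{OPT}$. For $\eta>1/2$, identity (3) therefore gives $\limsup_T\|\hat x(T)\|_1\le\frac{2\eta}{2\eta-1}\mathbf{OPT}$. This is the known $\ell_1$ behavior at large thresholds. The bound becomes empty exactly at the critical threshold.

### 2.3 Root systems

For a unit vector $a$, let $s_a(v)=v-2(a\cdot v)a$ be the reflection in $a^\perp$. The set $\Phi$ is a *root system* if $s_a\Phi=\Phi$ for all $a\in\Phi$. No integrality is required. Every root system is an orthogonal union of irreducible ones, of the types

$$A_k,\quad B_k,\quad D_k,\quad E_6,\ E_7,\ E_8,\quad F_4,\quad H_3,\ H_4,\quad I_2(k),$$

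with all roots scaled to unit length [Hum90].

For an orthogonal union, $P$ is a product and the components evolve independently. For an irreducible system, $AA^\top=\frac nm I$, because the eigenspaces of $AA^\top$ are invariant under the reflections.

**Lemma 2** *Let $\Phi$ be a root system, $c\in\Phi$ and $v\in F_c$. Then $v-c\in P$. Moreover:*

1. *If $\eta=1/2$, then $v-c=s_c(v)$, and $F_c-c=F_{-c}$.*
2. *If $\eta>1/2$ and $v-c\in F_a$, then $v\in F_a$ and $a\perp c$.*
3. *Only vectors with $a\cdot b>0$ ever fire. For fixed $b$, there are $O(T+1)$ spikes up to time $T$, uniformly in $v(0)$.*

**Proof:** The reflection $s_c$ preserves $P$ and maps $F_c$ onto $F_{-c}$. Since $s_c(v)=v-2\eta c$,

$$v-c=\Big(1-\frac1{2\eta}\Big)v+\frac1{2\eta}\,s_c(v)\in P .$$

This gives part 1. If $\eta>1/2$, both coefficients are positive. Then $v-c\in F_a$ forces $v,s_c(v)\in F_a$, and so $a\cdot c=0$. For part 3, the dual vector never leaves $P$, so only vectors with $a\cdot b>0$ are eligible. Each spike lowers the bounded quantity $b\cdot v$ by at least $\min\{a\cdot b: a\cdot b>0\}$. ■

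### 2.4 Our results

Our main result is the following classification. Its formal versions are Theorems 4.1 and 5.1.

**Theorem 2.1 (informal)** *With uniformly random initial potentials, the mean firing rate is linear in $b$ if and only if $\eta=1/2$ and $\Phi$ is a root system. It equals $A^\dagger b$ for all $b$ if and only if, in addition, no component has type $B_k$ with $k\ge3$.*

Within root systems, single runs behave in the same way in the long run. The formal versions are Theorems 4.2 and 6.1.

**Theorem 2.2 (informal)** *Let $\Phi$ be a root system with $n>m$. At $\eta=1/2$, almost every run converges to the linear solution of Theorem 2.1. At every $\eta>1/2$, the limiting firing rate is not a linear function of $b$.*

## 3 Warm-up: The ring network

The ring network has $m=2$ and $A_i=(\cos\frac{\pi i}{n},\sin\frac{\pi i}n)$, with $n\ge2$. Here $\Phi$ is the root system $I_2(n)$, and $P$ is a regular $2n$-gon.

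**Theorem 3.1** *In the ring network, the following hold for every $v(0)\in P$.*

1. *If $\eta=1/2$, then $\hat x(T)\to A^\dagger b=\frac2nA^\top b$ for all $b$ outside countably many lines.*
2. *If $\eta>1/2$, then for every $b$,*

$$\limsup_{T\to\infty}\|\hat x(T)\|_1\le(1+\kappa^2)\,\mathbf{OPT},\qquad \kappa=\frac{2\eta}{2\eta-1}\tan\frac{\pi}{2n}.$$

As $n\to\infty$, we have $\mathbf{OPT}\to|b|$ and $\|A^\dagger b\|_1\to\frac4\pi|b|$. So the $\ell_1$ approximation ratio is about $4/\pi$ at the critical threshold, and it is $1+o(1)$ as soon as $n(\eta-\frac12)\to\infty$.

**Proof:** For part 1, Lemma 2 shows that a spike translates a side of $P$ onto the opposite side. The network is therefore the straight-line flow on the surface obtained by gluing opposite sides of a regular $2n$-gon.

Only countably many directions on this surface contain a segment from a vertex to a vertex. Veech's theorem [Vee89, Vee92] says that in every other direction, every infinite forward orbit is equidistributed. In such a direction, a run is at a vertex for at most one instant, so it is equidistributed too.

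An equidistributed run crosses $F_a$ at the rate $(a\cdot b)_+\,\mathrm{length}(F_a)/\mathrm{area}(P)$, by Lemma 3 below. This rate equals $\frac2n(a\cdot b)_+$.

For part 2, scale time so that $|b|=1$. Let $y$ be the coordinate of $v$ perpendicular to $b$. It is constant between spikes. Suppose that $a$ fires, and let $\theta\in(-\frac\pi2,\frac\pi2)$ be its angle from $b$. At that moment $y=\eta\sin\theta+r\cos\theta$ with $|r|\le\eta\tan\frac\pi{2n}$. Hence

$$\begin{aligned}y^2-(y-\sin\theta)^2&\ge(2\eta-1)\big(\sin^2\theta-\kappa|\sin\theta|\cos\theta\big)\\&\ge(\eta-\tfrac12)\big(\sin^2\theta-\kappa^2\cos^2\theta\big)\\&\ge(\eta-\tfrac12)\big(1-(1+\kappa^2)\cos\theta\big).\end{aligned}$$

Sum over the spikes up to time $T$. The left side telescopes to $O(1)$, and $\sum\cos\theta=T+O(1)$ by (2). So there are at most $(1+\kappa^2)T+O(1)$ spikes. Finally, $\mathbf{OPT}\ge|b|=1$. ■

## 4 Least squares and the dual world

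In this section $\Phi$ is a root system and $\eta=1/2$. Define

$$w_a=\frac{\mathrm{vol}_{m-1}(F_a)}{\mathrm{vol}_m(P)},\qquad w_i=w_{A_i}=w_{-A_i},\qquad x^w_i(b)=w_i\,A_i\cdot b .$$

### 4.1 Gluing the walls

Let $\Sigma$ be the union of the faces of $P$ of codimension at least two. Remove $\Sigma$, and identify each remaining $v\in F_a$ with $v-a\in F_{-a}$. The result is a connected manifold $M$ whose changes of charts are translations. On $M$ the spikes are invisible, and the network is the straight-line flow $\varphi_t$ with velocity $b$. Table 1 compares this picture with that of [CCL17].

| | Large threshold | Critical root system |
|---|---|---|
| Spike | Approximates a projection | Is a reflection |
| Dual vector | Approaches the dual optimum | Spreads over the polytope |
| Loss | Positive at every spike | Zero |
| Norm minimized | $\ell_1$ | Weighted $\ell_2$ |

Table 1: The two regimes of the dual world.

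**Lemma 3** *For every $b$, the uniform distribution on $P$ is stationary. Under it, $\mathbb E N_a(T)=T\,w_a(a\cdot b)_+$. Along every equidistributed run, $N_a(T)/T\to w_a(a\cdot b)_+$.*

**Proof:** The points whose forward or backward orbit meets $\Sigma$ lie in $\Sigma+\mathbb Z\Phi+\mathbb Rb$, which is a null set. Off this set, $\varphi_t$ is a bijection and locally a translation. So it preserves volume.

If $a\cdot b\le0$, then $a$ never fires. If $a\cdot b>0$, consider the map $(y,t)\mapsto\varphi_{-t}(y)$, defined almost everywhere on $F_a\times(0,T)$. Its Jacobian is $a\cdot b$. For almost every $v$, the number of preimages of $v$ is the value of $N_a(T)$ for the run starting at $v$. The area formula gives the expectation.

Let $g_a(v)$ be the value of $N_a(1)$ for the run starting at $v$. This function is bounded by Lemma 2. It is locally constant almost everywhere, so it is Riemann integrable. The last claim now follows from

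$$N_a(T)=\int_0^Tg_a(v(t))\,dt+O(1). \tag{4}$$

■

### 4.2 The mean firing rate

**Theorem 4.1** *The vector $x^w(b)$ is the solution of Problem 1 with weights $w_i$. If $v(0)$ is uniform on $P$, then*

$$\mathbb E\,\hat x(T)=x^w(b)\qquad\text{for all } b \text{ and all } T>0 .$$

*Moreover, $x^w(b)=A^\dagger b$ for all $b$ if and only if $\Phi$ has no component of type $B_k$ with $k\ge3$.*

The exception comes from the following computation.

**Lemma 4** *In type $B_k$ with $k\ge3$, the walls do not all have the same area.*

**Proof:** See Appendix B.1. ■

**Proof of Theorem 4.1:** By Lemma 3,

$$\mathbb E\hat x_i(T)=w_i\big((A_i\cdot b)_+-(-A_i\cdot b)_+\big)=x_i^w(b).$$

Stationarity and (2) give $Ax^w(b)=b$. The gradient of $\sum_i x_i^2/w_i$ at $x^w(b)$ is $2A^\top b$, which is orthogonal to $\ker A$. So $x^w(b)$ is the minimizer.

For the last claim we may assume that $\Phi$ is irreducible. Then $A^\dagger=\frac mnA^\top$. Taking the trace of $A\,\mathrm{diag}(w)A^\top=I$ gives $\sum_i w_i=m$. Hence $x^w=A^\dagger$ exactly when all walls have the same area.

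This holds whenever the isometries preserving $\Phi$ act transitively on it. In types $A$, $D$, $E$ and $H$, the reflection group is already transitive. In type $I_2(k)$, the rotation by $\pi/k$ is. In type $F_4$, the symmetry of the Coxeter diagram exchanges the two orbits of unit roots. Since $B_2=I_2(4)$, Lemma 4 covers the remaining types. ■

For example, type $A_{k-1}$ has one neuron $(e_i-e_j)/\sqrt2$ for each edge of the complete graph on $k$ vertices. Solutions of $Ax=b$ are then flows with prescribed demands. Large thresholds give a flow of nearly minimum cost, and the critical threshold gives the electrical flow.

### 4.3 Convergence of single runs

**Theorem 4.2** *For almost every $b$ and almost every $v(0)\in P$, we have $\hat x(T)\to x^w(b)$. If every component has type $A$, $D$, $E$ or $I_2(k)$, then $\hat x(T)\to A^\dagger b$ for all $b$ outside countably many hyperplanes and for every $v(0)\in P$, including $v(0)=0$.*

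The general statement uses the following tool.

**Lemma 5** *For almost every $b$, the flow $\varphi_t$ on $M$ is ergodic.*

**Proof:** See Appendix A. ■

**Proof of Theorem 4.2:** The first claim follows from Lemma 5, Birkhoff's theorem applied to $g_a$, and (4).

For the second claim we treat one component at a time. Type $I_2(k)$ is Theorem 3.1. In types $A$, $D$ and $E$, the group $\Lambda=\mathbb Z\Phi$ is a lattice and $P$ is its Voronoi cell [CS99, Chapter 21]. Every run satisfies $v(t)\equiv v(0)+tb \pmod\Lambda$.

Suppose that $b$ is orthogonal to no nonzero vector of the dual lattice. By the Kronecker–Weyl theorem, the line $v(0)+tb$ is equidistributed in $\mathbb R^m/\Lambda$. Since $P$ is a fundamental domain, $v(t)$ is equidistributed in $P$. Lemma 3 and Theorem 4.1 finish the proof. ■

## 5 Only root systems respond linearly

We now return to an arbitrary $\Phi$ and an arbitrary $\eta\ge1/2$. A law on $P$ has *full support* if it gives positive probability to every nonempty open subset.

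**Theorem 5.1** *The following are equivalent.*

1. *$\eta=1/2$ and $\Phi$ is a root system.*
2. *The uniform distribution on $P$ is stationary for every $b$.*
3. *For uniform $v(0)$ and every $T>0$, the map $b\mapsto\mathbb E\hat x(T)$ is linear.*
4. *For some initial law of full support and some $T>0$, the map $b\mapsto\mathbb E\hat x(T)$ is linear.*
5. *For some initial law of full support and every $b$, we have $A\,\mathbb E\hat x(T)=b+o(1/T)$.*

Condition 5 shows that the $O(1/T)$ residual bound is sharp even after averaging, with the critical root systems as the only exceptions.

The proof has three steps. If $\Phi$ is not a root system, we find two adjacent walls at which the symmetry visibly fails. Near these walls we construct an open set of periodic runs with positive loss. Finally, we show that a linear response leaves no room for such a loss.

### 5.1 A closest asymmetric pair

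For a unit vector $p$, put $\sigma_p=-s_p$, so that $\sigma_pz=2(p\cdot z)p-z$. This is an orthogonal involution fixing $p$. Call a pair $(p,a)\in\Phi^2$ *bad* if $\sigma_pa\notin\Phi$. Since $\Phi=-\Phi$, a bad pair exists exactly when $\Phi$ is not a root system.

Choose a bad pair for which $\gamma=p\cdot a$ is as large as possible. The pair $(p,-a)$ is also bad, and pairs that are parallel or orthogonal are not bad. Hence $0<\gamma<1$. Put

$$q=\frac{p+a}{2(1+\gamma)} .$$

Then $p\cdot q=a\cdot q=\frac12$, and therefore $\sigma_pq=p-q$ and $\sigma_aq=a-q$.

**Lemma 6** *For $z\in\Phi$, the following hold.*

1. *$z\cdot q<\frac12$ unless $z\in\{p,a\}$.*
2. *$z\cdot(p-q)<\frac12$ unless $z=p$.*
3. *$z\cdot(a-q)<\frac12$ unless $z\in\{a,\sigma_ap\}$.*

**Proof:** Let $z\notin\{p,a\}$ be any unit vector with $z\cdot q\ge\frac12$. This means that $z\cdot p+z\cdot a\ge1+\gamma$. Both terms are less than $1$, so

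$$z\cdot p>\gamma\qquad\text{and}\qquad z\cdot a>\gamma. \tag{5}$$

Expanding $(1-z\cdot p)(1-z\cdot a)>0$ gives $(z\cdot p)(z\cdot a)>\gamma$. Hence

$$p\cdot\sigma_za=2(z\cdot p)(z\cdot a)-\gamma>\gamma. \tag{6}$$

For part 1, suppose that such a $z$ belongs to $\Phi$. No pair with inner product greater than $\gamma$ is bad. So (5) shows that $\sigma_za$ and $z'=\sigma_pz$ belong to $\Phi$. Then (6) shows that $y=\sigma_p\sigma_za$ belongs to $\Phi$. Since $z'\cdot y=z\cdot\sigma_za=z\cdot a>\gamma$, we also have $\sigma_{z'}y\in\Phi$. But $\sigma_{z'}=\sigma_p\sigma_z\sigma_p$, so $\sigma_{z'}y=\sigma_pa$. This contradicts the badness of $(p,a)$.

For part 2, suppose that $z\in\Phi\setminus\{p\}$ and $z\cdot\sigma_pq\ge\frac12$. The unit vector $z'=\sigma_pz$ satisfies $z'\cdot q\ge\frac12$. It is not $p$, and it is not $a$ because $\sigma_pa\notin\Phi$. By (5), $z\cdot p=z'\cdot p>\gamma$. Hence $z'\in\Phi$, which contradicts part 1.

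For part 3, apply the same argument to $z'=\sigma_az$. This vector differs from $a$ and $p$ when $z\notin\{a,\sigma_ap\}$. ■

### 5.2 Periodic runs with positive loss

**Lemma 7** *Suppose that $\eta=1/2$ and $\Phi$ is not a root system. For the input $b=p$, there is a nonempty open set of initial points whose runs have period $1$ and positive loss in each period.*

**Proof:** Take a small vector $h\in p^\perp$ with $a\cdot h<0$, and put $\tau=-a\cdot h/\gamma\in(0,1)$. For small $h$, the strict inequalities of Lemma 6 persist near $-q$, $p-q$ and $a-q$. Start at $v_0=p-q+h$.

*First spike.* By part 2 of Lemma 6, $v_0$ lies on $F_p$ and on no other wall. So $p$ fires, and we reach $v_1=-q+h$.

*Second spike.* By part 1, only $-p$ and $-a$ can be eligible near $-q$. We have $-p\cdot v_1=\frac12$ and $-a\cdot v_1=\frac12+\gamma\tau$. So $-a$ alone is eligible. It fires with loss $2\gamma\tau>0$, and we reach $v_2=a-q+h$.

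*Third spike.* By part 3, only $a$ and possibly $\sigma_ap$ matter near $a-q$. Along the drift,

$$a\cdot(v_2+tp)=\tfrac12+\gamma(t-\tau),\qquad \sigma_ap\cdot(v_2+tp)=\tfrac12+2\gamma^2(t-\tau)-t .$$

The second quantity is less than $\frac12$ for $0\le t\le\tau$. So $a$ fires at $t=\tau$, and we reach $v_3=-q+h+\tau p$.

*Return.* The point $v_3$ lies on $F_{-a}$ and on no other wall. Nothing is eligible there, because $-a\cdot b<0$. Also, $v_0=v_3+(1-\tau)p$. The points $v_3$ and $v_0$ share no wall, so the open segment between them lies in the interior of $P$. The run follows this segment and returns to $v_0$ at time $1$.

As $h$ ranges over an open subset of $p^\perp$, these open segments fill an open subset of $P$. ■

**Remark 2** In these runs, $-a$ fires once per unit time although its input is negative. With Lemma 2, this gives a characterization by long-run behavior. At the critical threshold, $\Phi$ is a root system if and only if no vector ever fires at a positive long-run rate against its input.

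### 5.3 Proof of the classification

**Proof of Theorem 5.1:** Condition 1 implies 2 and 3 by Lemma 3 and Theorem 4.1. Clearly 3 implies 4. By (2), condition 2 implies 5.

*4 implies 5.* Suppose that $b\mapsto\mathbb E\hat x(T_0)$ is linear. By (2), $\mathbb Ev(T_0)-\mathbb Ev(0)$ is then a linear function of $b$. It is bounded by the diameter of $P$, so it is zero. Running the input $b$ for time $T$ is the same as running $(T/T_0)b$ for time $T_0$. Hence $\mathbb Ev(T)=\mathbb Ev(0)$ for all $b$ and $T$, and (2) gives $A\,\mathbb E\hat x(T)=b$.

*5 implies 1.* Put $\bar v=\mathbb Ev(0)$, which does not depend on $b$. By (2), $\mathbb Ev(T)\to\bar v$ for every $b$. Taking expectations in (3) gives

$$\mathbb ED(T)=2T\,b\cdot\bar v+o(T).$$

The left side is nonnegative for every $b$, so $\bar v=0$. Thus

$$\mathbb ED(T)=o(T)\qquad\text{for every } b. \tag{7}$$

By (2), every run has at least $T|b|-\mathrm{diam}\,P$ spikes up to time $T$. Each has loss at least $2\eta-1$, so (7) forces $\eta=1/2$.

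Suppose now that $\Phi$ is not a root system. The open set of Lemma 7 has positive probability, and all losses are nonnegative. So $\mathbb ED(T)$ grows at least linearly for $b=p$, which contradicts (7). ■

## 6 Root systems above the critical threshold

Theorem 5.1 leaves open whether a root system with $\eta>1/2$ could become linear in the limit $T\to\infty$. It cannot, because its tuning curves develop silent regions.

**Theorem 6.1** *Let $\Phi$ be a root system and $\eta>1/2$. For every neuron in a component of rank at least two, there is a nonempty open set of inputs on which that neuron fires only finitely often, from every $v(0)\in P$. Consequently, if $n>m$, there is no matrix $L$ such that $\hat x(T)\to Lb$ for almost every $b$, whatever the initial points.*

We need to know that orthogonal walls barely touch.

**Lemma 8** *If $a\perp c$ are roots of an irreducible root system, then $F_a\cap F_c$ is empty or has dimension at most $m-3$.*

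**Proof:** See Appendix B.2. ■

**Proof of Theorem 6.1:** We may assume that $\Phi$ is irreducible and $m\ge2$. Fix $a\in\Phi$. For each root $c\perp a$ with $F_a\cap F_c\ne\emptyset$, let $V_c$ be the linear space parallel to that face. By Lemma 8, the countably many spaces $V_c+\mathbb R\lambda$, with $\lambda\in\mathbb Z\Phi$, have dimension at most $m-2$. Choose a nonzero $b_0\in a^\perp$ outside all of them.

We claim that $a$ fires finitely often in every run with input close enough to $b_0$. Otherwise, there are inputs $b_j\to b_0$ and runs in which $a$ fires infinitely often. Put $K=|\Phi|+1$. In each run, take a spike of $a$ together with the $K$ spikes preceding it, listed backward in time.

Positions and flight times are bounded. So along a subsequence the firing vectors $c_1,\dots,c_K$ are fixed, and the positions and flight times converge. In the limit,

$$y_0\in F_a,\qquad y_l\in F_{c_l},\qquad y_{l-1}=y_l-c_l+t_lb_0,\qquad t_l\ge0\qquad(1\le l\le K).$$

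If $y_{l-1}\in F_a$, then $y_l-c_l\in F_a$, because $a\cdot b_0=0$. Lemma 2 then gives $y_l\in F_a$ and $c_l\perp a$. By induction this holds for every $l$.

Choose $l<l'$ with $c_l=c_{l'}=c$, and put $\tau=t_{l+1}+\dots+t_{l'}$. Then

$$\tau b_0=(y_l-y_{l'})+(c_{l+1}+\dots+c_{l'}),\qquad y_l-y_{l'}\in V_c .$$

The choice of $b_0$ forces $\tau=0$. With all these flight times zero, we can repeat the induction from $y_l\in F_c$, with $c$ in place of $a$. It gives $c_{l'}\perp c$, which is absurd. This proves the claim.

For $b$ near $b_0$ with $a\cdot b>0$, the vector $-a$ never fires, so the first statement follows. If a matrix $L$ existed, each of its rows would vanish on a set of positive measure. So $L=0$, whereas (2) requires $AL=I$. ■

**Remark 3** Two questions remain open. For types $B_k$ ($k\ge3$), $F_4$, $H_3$ and $H_4$, Theorem 4.2 covers almost every initial point, but it does not decide the particular point $v(0)=0$. Also, outside root systems we have not classified the networks whose firing rate is linear only in the limit. That class is larger, since by (2) it contains every network with invertible $A$.

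## References

[BDM13] David G. Barrett, Sophie Denève, and Christian K. Machens. Firing rate predictions in optimal balanced networks. In *Advances in Neural Information Processing Systems*, 2013.

[BMD13] Martin Boerlin, Christian K. Machens, and Sophie Denève. Predictive coding of dynamical variables in balanced spiking networks. *PLoS Computational Biology*, 9(11), 2013.

[CCL17] Chi-Ning Chou, Kai-Min Chung, and Chi-Jen Lu. Understanding the computational power of spiking neural network. Manuscript, January 2017.

[CCL19] Chi-Ning Chou, Kai-Min Chung, and Chi-Jen Lu. On the algorithmic power of spiking neural networks. In *ITCS*, 2019. arXiv:1803.10375.

[CDGM22] Nuno Calaim, Florian A. Dehmelt, Pedro J. Gonçalves, and Christian K. Machens. The geometry of robustness in spiking neural networks. *eLife*, 11, 2022.

[CS99] John H. Conway and Neil J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

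[Dol16] Nikolay Dolbilin. Delone sets: local identity and global symmetry. arXiv:1608.06842, 2016.

[FM25] Giovanni Forni and Nelson Moll. Cohomological equation for geodesic flows on flat surfaces. arXiv:2510.18128, 2025.

[HGC12] Tao Hu, Alexander Genkin, and Dmitri B. Chklovskii. A network of spiking neurons for computing sparse representations in an energy-efficient way. *Neural Computation*, 24(11), 2012.

[Hum90] James E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[KMS86] Steven Kerckhoff, Howard Masur, and John Smillie. Ergodicity of billiard flows and quadratic differentials. *Annals of Mathematics*, 124:293–311, 1986.

[Lap07] Louis Lapicque. Recherches quantitatives sur l'excitation électrique des nerfs traitée comme une polarisation. *J. Physiol. Pathol. Gen.*, 9:620–635, 1907.

[Ope26] OpenAI. Ergodicity of triangular billiards with an irrational angle. Preprint, github.com/openai/math, September 2026.

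[TLD17] Ping Tak Peter Tang, Tsung-Han Lin, and Mike Davies. Sparse coding by spiking neural networks: convergence theory and computational results. arXiv:1705.05475, 2017.

[Vee89] William A. Veech. Teichmüller curves in moduli space, Eisenstein series and an application to triangular billiards. *Inventiones Mathematicae*, 97:553–583, 1989.

[Vee92] William A. Veech. The billiard in a regular polygon. *Geometric and Functional Analysis*, 2:341–379, 1992.

[Win19] Martin Winter. Classification of vertex-transitive zonotopes. arXiv:1912.10469, 2019.

## A Proof of Lemma 5

For $m=1$ the flow is a rotation of a circle, so assume $m\ge2$. Constants $C$ depend only on $P$.

Let $\delta(v)$ be the Euclidean distance from $v\in P$ to $\Sigma$. Glued points differ by a reflection preserving $\Sigma$, so $\delta$ is a $1$-Lipschitz function on $M$. For $r>0$, the set $\{\delta\ge r\}$ is compact, and $\mathrm{vol}\{\delta<r\}\le Cr^2$. For $|h|<\delta(v)$, the translate $v+h\in M$ is well defined.

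Fix a plane $\Pi\subseteq\mathbb R^m$ with orthonormal coordinates, and let $\partial_1,\partial_2$ be the corresponding derivatives. On $M\times S^1$, put

$$X=\cos\theta\,\partial_1+\sin\theta\,\partial_2,\qquad Y=-\sin\theta\,\partial_1+\cos\theta\,\partial_2,\qquad \partial=\tfrac12(\partial_1-i\partial_2).$$

Norms are $L^2$ norms, with normalized measure on $S^1$. In Steps 1–3 we prove the following claim.

*If $f$ is measurable on $M\times S^1$, $|f|\le1$, and $Xf=0$ weakly, then $\partial_1f=\partial_2f=0$ weakly.*

**Step 1: an inequality for Fourier modes.** This step is a quantitative form of [FM25, Lemma 3.3 and Corollary 4.2]. Let $\psi(v,\theta)=\sum_k\psi_k(v)e^{ik\theta}$ be bounded and Lipschitz in $v$, uniformly in $\theta$. Assume that it vanishes for $v$ outside a fixed compact set.

Integration by parts gives $\|\partial\psi_k\|^2=\|\bar\partial\psi_k\|^2$. Call this number $E_k$, and note that $\sum_kE_k<\infty$. We have

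$$(X\psi)_k=\partial\psi_{k-1}+\bar\partial\psi_{k+1},\qquad(-iY\psi)_k=\partial\psi_{k-1}-\bar\partial\psi_{k+1}.$$

The real part of the inner product of these two functions is $E_{k-1}-E_{k+1}$. Sum over $k=j+1,j+3,\dots$ and apply Cauchy–Schwarz. This gives

$$E_j\le\|X\psi\|\,\|Y\psi\|\qquad\text{for every } j. \tag{8}$$

**Step 2: a distance adapted to the flow.** Let $\varphi^\theta_t$ be the flow of $X$. For $0<\varepsilon<1$, put

$$d(v,\theta)=\inf_t\Big(\varepsilon|t|+\varepsilon^{-1}\delta(\varphi_t^\theta v)\Big),$$

where $t$ ranges over the times at which the orbit is defined. Clearly $d\le\delta/\varepsilon$ and $|Xd|\le\varepsilon$.

For small $h$, the orbits of $v$ and $v+h$ keep the displacement $h$ until the first of them reaches $\delta=|h|$. At that time the second has $\delta\le2|h|$. Hence $d(v+h,\theta)\le d(v,\theta)+2|h|/\varepsilon$. So $d$ is Lipschitz in $v$, and $|Yd|\le2/\varepsilon$.

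If $d(v,\theta)<r$, then $\delta(\varphi_t^\theta v)<2r\varepsilon$ for some $t\in r\varepsilon\mathbb Z$ with $|t|\le r/\varepsilon$. There are at most $3\varepsilon^{-2}$ such times, and the flow preserves volume. Therefore

$$\mathrm{vol}\{v:d(v,\theta)<r\}\le Cr^2,\qquad\text{uniformly in }\varepsilon\text{ and }\theta. \tag{9}$$

**Step 3: approximation.** Fix $0<\rho<1/2$ and put $\ell=\log(1/\rho)$. Let $\chi$ equal $0$ where $d\le\rho^2$, equal $1$ where $d\ge\rho$, and equal $\ell^{-1}\log(d/\rho^2)$ in between. By (9), $\int_{\rho^2<d<\rho}d^{-2}\le C\ell$. Hence

$$\|1-\chi\|\le C\rho,\qquad\|X\chi\|\le C\varepsilon\,\ell^{-1/2},\qquad\|Y\chi\|\le C\varepsilon^{-1}\ell^{-1/2}.$$

Let $f_r$ be the mollification of $f$ in $v$ at the scale $r=\rho^2\varepsilon/2$. It is defined on $\{\delta>r\}$, which contains the support of $\chi$. There it satisfies $|f_r|\le1$ and $Xf_r=0$.

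As $r\to0$, both $\|f_r-f\|$ and $r\|Yf_r\|$ tend to zero, with norms taken over $\{\delta>r\}$. Indeed, the operators involved are uniformly bounded on $L^2$, because translations preserve volume. Both limits are clear for smooth compactly supported functions, which are dense.

Put $\psi=\chi f_r$ and let $\varepsilon\to0$ with $\rho$ fixed. We obtain

$$\limsup\|\psi-f\|\le C\rho,\qquad\limsup\|X\psi\|\,\|Y\psi\|\le C/\ell .$$

Now let $\rho\to0$. This produces a sequence $\psi\to f$ in $L^2$ along which the right side of (8) tends to zero. So every Fourier mode of $f$ is annihilated by $\partial$ and $\bar\partial$, and the claim follows.

**Step 4: all directions.** Let $g$ be continuous on $P$ with $|g|\le1$. For a unit vector $\xi$, let $f(v,\xi)$ be the upper limit of the time averages of $g$ along the orbit of $v$ with velocity $\xi$. Set $f=0$ if the orbit meets $\Sigma$. Then $f$ is measurable and flow invariant, so $\xi\cdot\nabla f(\cdot,\xi)=0$ weakly.

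Apply the claim in every plane $\Pi$. By Fubini's theorem, for almost every $\xi$ we have $\zeta\cdot\nabla f(\cdot,\xi)=0$ for almost every unit vector $\zeta\perp\xi$. Since $M$ is connected, $f(\cdot,\xi)$ is constant almost everywhere. Letting $g$ range over a countable dense family proves ergodicity for almost every $\xi$. ■

## B Lemmas on root systems

### B.1 Proof of Lemma 4

The unit roots of $B_k$ are $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$. After scaling, the polytope is given by $|v_i|\le1$ and $|v_i|+|v_j|\le\sqrt2$ for $i\ne j$.

The wall $v_1=1$ is a cube of area $\big(2(\sqrt2-1)\big)^{k-1}$.

On the wall $v_1+v_2=\sqrt2$, put $s=\max(v_1,v_2)\in[1/\sqrt2,1]$. The remaining constraints reduce to $|v_j|\le\sqrt2-s$ for $j\ge3$. So this wall has area

$$2\sqrt2\int_{1/\sqrt2}^1\big(2(\sqrt2-s)\big)^{k-2}ds .$$

The ratio of the second area to the first is

$$\frac{\sqrt2}{k-1}\Big(\big(1+\tfrac1{\sqrt2}\big)^{k-1}-1\Big).$$

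By Bernoulli's inequality, this exceeds $1$ for $k\ge3$. ■

### B.2 Proof of Lemma 8

We first find a root $z$ that is orthogonal to neither $a$ nor $c$. By irreducibility, there is a chain of roots $a=z_0,z_1,\dots,z_k=c$ in which consecutive roots are not orthogonal. Take a shortest one. If $k\ge3$, then $z_0\perp z_2$ and $z_1\perp z_3$. The root $s_{z_1}z_2$ is then orthogonal to neither $z_0$ nor $z_3$, which shortens the chain. So $k=2$, and we take $z=z_1$. After applying $s_a$ and $s_c$ if necessary, we have $a\cdot z>0>c\cdot z$.

Suppose that $F_a\cap F_c$ has dimension $m-2$, and let $y$ be a point of its relative interior. A face of codimension two lies in exactly two facets. So $a$ and $c$ are the only roots whose inner product with $y$ is $\eta$. We have

$$(s_za)\cdot y=\eta-2(a\cdot z)(z\cdot y)\le\eta,\qquad(s_zc)\cdot y=\eta-2(c\cdot z)(z\cdot y)\le\eta .$$

These inequalities force $z\cdot y=0$. Then $(s_za)\cdot y=\eta$, and since $s_za\ne a$, we get $s_za=c$. Hence $z=(a-c)/\sqrt2$. But now $s_cz=(a+c)/\sqrt2$ is a root whose inner product with $y$ is $\sqrt2\,\eta>\eta$. This contradicts $y\in P$. ■
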